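# On the non-universal correction to the mutual information in extensive-rank symmetric matrix denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $XX^\top$ in Gaussian noise, when the $N\times M$ factor $X$ has i.i.d. entries and $M/N\to\alpha>0$. Barbier, Camilli, Ko and Okajima proved that for discrete priors and a large signal-to-noise ratio, the mutual information differs from that of the Gaussian prior at order $N^2$. They conjectured that the difference is $o(N^2)$ below a transition. We show that it is $O(N)$ in two explicit regions of the phase diagram. When the prior has zero third moment, we compute its coefficient in closed form. For the Rademacher prior this covers every $\alpha$ and every signal-to-noise ratio $\lambda<1$. For priors with a Gaussian component it covers every $\lambda$ once $\alpha$ is large enough. We also obtain the exact loss, integrated over $\lambda$, of the best rotational invariant estimator. The proof shows that making the prior more Gaussian acts on the data like a Brownian rotation.

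## I. Introduction

Cleaning a noisy covariance matrix is a basic task in high-dimensional inference. In its standard Bayesian model one observes

$$Y=\sqrt{\lambda/N}\,XX^\top+Z. \tag{1}$$

The factor $X\in\mathbb R^{N\times M}$ has i.i.d. centred entries of unit variance. The noise $Z$ is symmetric and independent of $X$, with independent entries $Z_{ij}\sim\mathcal N(0,1+\delta_{ij})$ for $i\le j$. The parameter $\lambda>0$ is the signal-to-noise ratio (SNR), and $M/N\to\alpha\in(0,\infty)$. Let $I_N=I(X;Y)$, and let $I_N^{\rm G}$ be its value for the Gaussian prior with the same $N,M,\lambda$.

**What is known: the order $N^2$.** For the Gaussian prior, $I_N^{\rm G}/(MN)$ has an explicit limit $\iota^{\rm G}(\alpha,\lambda)$. A rotational invariant estimator (RIE) then attains the limiting minimum mean-square error (MMSE) [2–4]. Semerjian [5] conjectured that the RIE remains optimal for other priors.

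Barbier, Camilli, Ko and Okajima [1] disproved this for discrete priors. In that case $I_N/(MN)$ is at most the entropy of the prior, so universality fails once $\iota^{\rm G}$ exceeds this entropy. They conjectured that $I_N-I_N^{\rm G}=o(N^2)$ in a *denoising phase* at lower SNR. They also conjectured that continuous non-Gaussian priors break universality at large SNR.

**The question: how much does the prior matter before the transition?** The statement $I_N-I_N^{\rm G}=o(N^2)$ gives neither the size of the difference nor the features of the prior that it depends on. Lower-order terms matter in this model: at large SNR, the term $\ln(2^MM!)$ found in [1] for Rademacher factors visibly shifts the simulated transition. We determine the first non-universal term on the denoising side, in two explicit regions.

## II. Setting, earlier results and contributions

Write $\operatorname{tr}=N^{-1}\operatorname{Tr}$. The operator norm is $\|\cdot\|$, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. Symmetric $N\times N$ matrices carry the inner product $\frac12\operatorname{Tr}AB$, for which $Z$ is standard Gaussian. Gradients in $Y$ and the norm $|\cdot|$ refer to it. On other matrices, $|\cdot|$ is the Frobenius norm.

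### A. Bayesian denoising and its spectral quantities

Set
$$\theta=\sqrt{\lambda/N},\qquad S=XX^\top/N,\qquad \mathsf Y=Y/\sqrt N,\qquad \langle\cdot\rangle=\mathbb E[\,\cdot\mid Y].$$
As in [1], $\mathrm{MMSE}=\frac NM\mathbb E\operatorname{tr}(S-\langle S\rangle)^2$. Let $\mathrm{MMSE}_{\rm RIE}$ be the least error among estimators satisfying $\hat S(OYO^\top)=O\hat S(Y)O^\top$ for all orthogonal $O$. These estimators may depend on the prior and on $N$.

Let $p$ be the density of $Y$, and $q$ its density under the Gaussian prior. Relative entropy is denoted $D(p\|q)$. Put $\kappa_3=\mathbb EX_{11}^3$ and $\kappa_4=\mathbb EX_{11}^4-3$.

For sub-Gaussian priors, $S$ and $Z/\sqrt N$ are asymptotically free and their norms have bounded moments [6]. The spectral law of $\mathsf Y$ converges to a compactly supported law $\rho$. Its transform $g(z)=\int\rho(dy)/(z-y)$ solves

$$z=g+\frac1g+\frac{\alpha\sqrt\lambda}{1-\sqrt\lambda g}. \tag{2}$$

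A free convolution with the standard semicircle has a bounded, $\frac13$-Hölder density, with universal constants [7]. In particular $g(y):=g(y+i0)$ is continuous.

The RIE of [2] is $\xi(\mathsf Y)$, where $\xi(y)=(y-2\operatorname{Re}g(y))/\sqrt\lambda$ on the support of $\rho$. We extend $\xi$ to a bounded continuous function. Freeness and Gaussian integration by parts give, for bounded continuous $f$,

$$\operatorname{tr}Sf(\mathsf Y)\to\int f\xi\,d\rho\quad\text{in }L^1. \tag{3}$$

Where $\rho>0$, the imaginary and real parts of (2) give

$$\xi=\frac{\alpha}{|1-\sqrt\lambda g|^2},\qquad |g|^2=\frac1{1+\lambda\xi}. \tag{4}$$

Our formula involves two functions of $(\alpha,\lambda)$:

$$\tau=\frac1\alpha\int(\xi-\alpha)^2\,d\rho,\qquad \eta=\frac1\alpha\int\Big(\frac{\lambda\xi}{1+\lambda\xi}\Big)^2d\rho.$$

The quantity $1-\tau$ is the limiting Gaussian MMSE. Indeed, expanding the square and using $\int g(y)^3dy=0$ and (4),

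$$1-\tau=\frac1{\alpha\lambda}\Big(1-\frac{4\pi^2}3\int\rho(y)^3dy\Big)=\frac1\alpha\int\frac{\xi}{1+\lambda\xi}\,d\rho.$$

Hence $\tau<1$, and $\tau$ is continuous in $\lambda$.

### B. Related works

The closest works are [1] and [5]. The latter computes non-universal $1/N$ corrections for estimators of degree two. For slowly growing rank, the rank-one formula is proved in [8]. The recent papers [9,10] treat rotational invariant signals in non-Gaussian noise. Entropic comparisons of non-Gaussian Wishart matrices with the Gaussian orthogonal ensemble require $M\gg N^3$ [11]. None of these works gives the prior dependence of $I_N$ in the denoising phase.

We use several known ideas:

- the truncated second moment method for spiked models [12];
- Talagrand's convexity argument for lower tails of partition functions [13];
- Verdú's formula for mismatched estimation [14];
- integration of a differential inequality along paths, as in Li and Yau [15];
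- decorrelation by side information of small entropy, as in Montanari [16];
- the fourth-cumulant shift of linear spectral statistics [17].

### C. Organisation and contributions

Section III states the theorem and its consequences. The proof has three parts.

*(i)* Section IV shows that the Ornstein–Uhlenbeck flow on the prior agrees with the heat flow on the rotation group, up to a controlled error. This gives $D(p\|q)=O(N)$.

*(ii)* Section V evaluates the cross-entropy of $p$ relative to $q$ at order $N$.

*(iii)* Section VI computes the Fisher information of $Y$ about a rotation of two rows, and integrates it along the flow.

Three auxiliary statements are proved in the appendices.

## III. The prior dependence of the mutual information

Let the prior be the law of $\sqrt{1-\sigma^2}\,x^0+\sigma x^{\rm G}$, with $\sigma\in[0,1)$. Here $x^{\rm G}$ is standard normal. The variable $x^0$ is independent of it, centred, of unit variance, and satisfies $\mathbb Ee^{ux^0}\le e^{Ku^2/2}$ for all real $u$. We call the parameters *admissible* in either of two cases:

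- **(A)** $\sigma=0$ and $\lambda<1/K$, with any $\alpha>0$.
- **(B)** $\sigma>0$ and $\alpha>1+K(\sigma^{-2}-1)^2$, with any $\lambda>0$.

Every sub-Gaussian prior is covered by (A) at low SNR. The Rademacher and uniform priors have $K=1$.

**Theorem.** *Assume (A) or (B).*

*1. One has $D(p\|q)=O(N)$ and*
$$I_N-I_N^{\rm G}=\frac{\kappa_4}{4}(\tau-\eta)N-D(p\|q)+o(N).$$

*2. Suppose also that $\kappa_3=0$, and put $w=\kappa_4\tau/2>-1$. Then*
$$\frac{D(p\|q)}N\to\Phi(w):=\frac{w-\ln(1+w)}2,$$
*and therefore*

$$\boxed{\ \lim_{N\to\infty}\frac{I_N-I_N^{\rm G}}N=\frac12\ln\Big(1+\frac{\kappa_4\tau}2\Big)-\frac{\kappa_4\eta}4.\ } \tag{5}$$

**Corollary.** *Under (A) or (B), $\mathrm{MMSE}\to1-\tau$, and $\xi(\mathsf Y)$ attains this limit. If $\kappa_3=0$, then*
$$N\int_0^\lambda(\mathrm{MMSE}_{\rm RIE}-\mathrm{MMSE})\,d\lambda'\to\frac2\alpha\big(w-\ln(1+w)\big).$$

For Rademacher factors and $\lambda<1$, formula (5) reads
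$$I_N=I_N^{\rm G}+\frac N2\big(\ln(1-\tau)+\eta\big)+o(N).$$
So there is no prior-dependent term of order $N\ln N$ in this region.

As a check, the right side of (5) expands as
$$\frac{\kappa_4\alpha\lambda}4-\alpha^2\lambda^2\Big(\frac{\kappa_4}4+\frac{\kappa_4^2}{16}\Big)+O(\lambda^3).$$
This matches the low-SNR expansion at fixed $N$, whose first two terms involve only the covariance of $XX^\top$.

Case (B) includes the equal mixture of $\mathcal N(\pm2^{-1/2},\frac12)$ for all $\alpha>2$. There (5) holds along the whole SNR axis. In particular, the conjecture of [1] on continuous priors cannot hold for all $\alpha$.

## IV. Making the prior Gaussian by rotating the data

From now on $\lambda$ ranges over a compact interval of admissible values and $N$ is large. We interpolate the prior by

$$X=c_tX^0+\sqrt{1-c_t^2}\,G,\qquad c_t=e^{-t}\sqrt{1-\sigma^2}.$$

Here $X^0$ has i.i.d. entries distributed as $x^0$, and $G$ is an independent standard Gaussian matrix. Expectations refer to this model. Its density $p_t$ satisfies $p_0=p$ and $p_\infty=q$. Constants $C,c>0$ do not depend on $N$ or $t$.

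A *test function* is a smooth function of $Y$ whose derivatives grow at most polynomially. Jensen's inequality gives $|\ln p_t|\le N^C(1+|Y|^2)$. It follows that log-densities and posterior moments of $S$ are test functions, which justifies the differentiations and integrations by parts below. For a test function $\phi$, write
$$\bar\phi(X)=\mathbb E_Z\phi(\theta XX^\top+Z).$$

### A. Perturbing two columns

A *local operator* on $m\in\{1,2\}$ rows is a differential operator $\mathcal D$ in the variables $(X_{i\mu})_{i\le m,\mu\le2}$. Its coefficients are polynomials in these variables and the corresponding $X^0_{i\mu}$. Its order, and the degrees and coefficients of these polynomials, are bounded by a constant. For an increasing $m$-tuple $I$ of rows, $\mathcal D_I$ is the same operator acting on the rows $I$.

We say that $\mathcal D$ has *type* $(j_1,j_2)$ if $\mathbb E\mathcal Df=0$ for every polynomial $f$ of either of these kinds:

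- $f$ omits one of the $m$ rows;
- for some $\mu\in\{1,2\}$, $f$ has degree less than $j_\mu$ in column $\mu$.

**Proposition 1.** *Let $\mathcal D$ be a local operator and $\phi$ a test function.*

*(a) If $\mathcal D$ has type $(j_1,j_2)$, then*
$$\Big|\sum_I\mathbb E\mathcal D_I\bar\phi\Big|\le CN^{(m-\lceil j_1/2\rceil-\lceil j_2/2\rceil)/2}\|\nabla\phi\|_2+Ce^{-cN}\|\phi\|_2.$$

*(b) Let $m=2$. Suppose $\mathbb E\mathcal Df=0$ for all polynomials of degree at most three. Suppose this also holds for those of degree four that are invariant under right multiplication of the $2\times2$ block by $O(2)$. Then*
$$|\mathbb E\mathcal D\bar\phi|\le CN^{-5/4}\|\phi\|_2.$$

The constants do not depend on $\phi$. The proof, in Appendix A, is the only place where admissibility is used directly.

### B. Comparing the two flows

Define
$$\mathcal A_{i\mu}=\partial_{i\mu}^2-X_{i\mu}\partial_{i\mu},\qquad \mathcal L_{ij}^{(\mu)}=X_{i\mu}\partial_{j\mu}-X_{j\mu}\partial_{i\mu},\qquad \mathcal L_{ij}=\sum_\mu\mathcal L_{ij}^{(\mu)}.$$
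The operator $\mathcal L_{ij}$ generates the rotation of rows $i$ and $j$. On functions of $Y$, the same symbol denotes the generator of conjugation by this rotation. Since the law of $Z$ is invariant, $\mathcal L_{ij}\bar\phi=\overline{\mathcal L_{ij}\phi}$.

**Proposition 2.** *For every test function $\phi$,*

$$\Big|\frac d{dt}\mathbb E\phi\Big|\le Ce^{-t}\big(\sqrt N\|\nabla\phi\|_2+e^{-cN}\|\phi\|_2\big), \tag{6}$$

$$\Big|\frac d{dt}\mathbb E\phi-\frac1{N-1}\sum_{i<j}\mathbb E\mathcal L_{ij}^2\phi\Big|\le Ce^{-t}\big(\|\nabla\phi\|_2+e^{-cN}\|\phi\|_2\big). \tag{7}$$

*Proof.* The columns are exchangeable, so $\frac d{dt}\mathbb E\phi=M\sum_i\mathbb E\mathcal A_{i1}\bar\phi$. For the same reason,

$$\begin{aligned}\sum_{i<j}\mathbb E\mathcal L_{ij}^2\phi-(N-1)\frac d{dt}\mathbb E\phi={}&M\sum_{i<j}\mathbb E\big[\big((\mathcal L_{ij}^{(1)})^2-\mathcal A_{i1}-\mathcal A_{j1}\big)\bar\phi\big]\\&+M(M-1)\sum_{i<j}\mathbb E\big[\mathcal L_{ij}^{(1)}\mathcal L_{ij}^{(2)}\bar\phi\big].\end{aligned}$$

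The operators $\mathcal A$ and $\mathcal L^{(\mu)}$ do not raise degrees, and their images have Gaussian mean zero. The prior has the same first two moments as the Gaussian. Moreover, if $f$ omits row $j$, then
$$\big((\mathcal L_{ij}^{(1)})^2-\mathcal A_{i1}-\mathcal A_{j1}\big)f=(X_{j1}^2-1)\partial_{i1}^2f,\qquad \mathcal L_{ij}^{(1)}\mathcal L_{ij}^{(2)}f=X_{j1}X_{j2}\partial_{i1}\partial_{i2}f.$$
Both expressions have mean zero, and the case of row $i$ is symmetric. The three operators therefore have the following types.

| Operator | $m$ | Type | Factor in Proposition 1(a) |
|---|---|---|---|
| $\mathcal A_{11}$ | 1 | $(3,0)$ | $N^{-1/2}$ |
| $(\mathcal L_{12}^{(1)})^2-\mathcal A_{11}-\mathcal A_{21}$ | 2 | $(3,0)$ | $1$ |
| $\mathcal L_{12}^{(1)}\mathcal L_{12}^{(2)}$ | 2 | $(3,3)$ | $N^{-1}$ |

This gives both bounds without the factor $e^{-t}$. To obtain that factor, write, for entries $x,y$ of one column,
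$$\mathcal A=-(x-\partial_x)\partial_x,\qquad \mathcal L^{(\mu)}=(x-\partial_x)\partial_y-(y-\partial_y)\partial_x.$$
Gaussian integration by parts gives
$$\mathbb E[(x-\partial_x)F]=c_t\,\mathbb E[(x^0-c_t\partial_x)F].$$
Under the expectation, each operator in the table is thus $c_t$ times a local operator of the same type. ∎

### C. Consequences for the relative entropy

Put $D(t,\lambda)=D(p_t\|q)$ and $f=\ln(p_t/q)$. Verdú's formula [14], valid for any two signal laws with finite second moments, reads

$$\partial_\lambda D=\frac1{2\lambda}\|\nabla f\|_2^2. \tag{8}$$

Also $\partial_tD=\int f\,\partial_tp_t$. Applying (6) with $\phi=f$ gives
$$e^t|\partial_tD|\le C\sqrt{N\partial_\lambda D}+Ce^{-cN}.$$
Integrate along a straight segment in the coordinates $(e^{-t},\lambda)$, using $ax-b\sqrt x\ge-b^2/(4a)$. For $\lambda<\lambda'$ and $t,t'\in[0,\infty]$ we obtain

$$D(t,\lambda)\le D(t',\lambda')+CN\frac{(e^{-t}-e^{-t'})^2}{\lambda'-\lambda}+Ce^{-cN}. \tag{9}$$

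The admissible values of $\lambda$ form an open set, and $D(\infty,\lambda')=0$. Hence

$$D(t,\lambda)\le CNe^{-2t}+Ce^{-cN},\qquad \int\|\nabla f\|_2^2\,d\lambda\le CN, \tag{10}$$

where the integral is over our compact interval.

Now let $J=\mathbb E(\mathcal L_{12}\ln p_t)^2$. Rotations preserve both Lebesgue measure and $q$, so $\mathbb E\mathcal L_{ij}^2f=-J$. Estimate (7) becomes

$$\partial_tD=-\frac N2J+O\big(1+\|\nabla f\|_2\big). \tag{11}$$

## V. The cross-entropy term

The mutual information is the differential entropy of $Y$ minus that of $Z$. Thus

$$I_N-I_N^{\rm G}=-D(p\|q)-\int(p-q)\ln q. \tag{12}$$

Let $S_{\rm G}(Y)$ be the posterior mean of $S$ computed with the Gaussian prior. Then $\nabla\ln q=\sqrt N(\sqrt\lambda S_{\rm G}-\mathsf Y)$. Appendix B proves the following.

**Lemma 1.** *One has $\|S_{\rm G}\|\le C(1+\|\mathsf Y\|)$. For every fixed $t$, $\mathbb E\operatorname{tr}(S_{\rm G}-\xi(\mathsf Y))^2\to0$.*

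**Reduction to a polynomial.** Let $\Pi$ be a polynomial. The function $\phi=\ln q+N\operatorname{Tr}\Pi(\mathsf Y)$ is rotational invariant, and
$$\nabla\phi=\sqrt N\big(\sqrt\lambda S_{\rm G}-\mathsf Y+2\Pi'(\mathsf Y)\big).$$
By Lemma 1, $\|\nabla\phi\|_2/N$ is bounded uniformly in $t$ and tends to $\sqrt2\,\|\Pi'-\operatorname{Re}g\|_{L^2(\rho)}$. Integrating (7) over $t$ gives

$$\limsup_N\frac1N\Big|\int(p-q)\phi\Big|\le C\|\Pi'-\operatorname{Re}g\|_{L^2(\rho)}, \tag{13}$$

with $C$ independent of $\Pi$.

**The polynomial statistic.** Replace the columns by Gaussian ones, one at a time. At each step write $\mathsf Y=\mathsf W+\sqrt\lambda\,xx^\top/N$, where $x$ is the column being replaced. As formal series in $1/z$,
$$\operatorname{Tr}\ln(1-\mathsf Y/z)-\operatorname{Tr}\ln(1-\mathsf W/z)=\ln\Big(1-\frac{\sqrt\lambda}Nx^\top(z-\mathsf W)^{-1}x\Big).$$
Each coefficient is a polynomial in the variables $m_k=x^\top\mathsf W^kx/N$. Given $\mathsf W$, these have means $\operatorname{tr}\mathsf W^k$ and covariances
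$$\operatorname{Cov}(m_k,m_l)=\frac2N\operatorname{tr}\mathsf W^{k+l}+\frac{\kappa_4}{N^2}\sum_i(\mathsf W^k)_{ii}(\mathsf W^l)_{ii}.$$
Their centred moments of order at least three are $O(N^{-3/2})$, up to powers of $\|\mathsf W\|$.

The entry $(\mathsf W^k)_{11}$ has variance $O(1/N)$. This follows from the Gaussian Poincaré inequality in $Z$ and the Efron–Stein inequality over columns, each of which changes the entry by $O(1/N)$ in $L^2$. Its mean is $\mathbb E\operatorname{tr}\mathsf W^k$. So it converges to $\int y^kd\rho$ in all moments, uniformly over the steps.

Taylor expand to second order and sum the $M$ steps. With $r=\sqrt\lambda g/(1-\sqrt\lambda g)$, we get, coefficient by coefficient,
$$\int(p-q)\operatorname{Tr}\ln(1-\mathsf Y/z)\to-\frac{\alpha\kappa_4}2r(z)^2.$$
By (2), $r$ is continuous up to the real axis. By (4), $\operatorname{Im}r=-\pi\sqrt\lambda\,\xi\rho/\alpha$ there. Collapsing a large contour onto the axis gives

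$$\int(p-q)\operatorname{Tr}\Pi(\mathsf Y)\to\frac{\alpha\kappa_4}{4\pi i}\oint\Pi'r^2\,dz=\kappa_4\sqrt\lambda\int\Pi'\,\xi\operatorname{Re}r\,d\rho. \tag{14}$$

**Proof of part 1.** Put $u=\sqrt\lambda g$. By (4),
$$2\operatorname{Re}u=1-\frac\alpha\xi+|u|^2,\qquad 2\operatorname{Re}r=\frac\xi\alpha\Big(1-\frac\alpha\xi-|u|^2\Big),\qquad |u|^2=\frac\lambda{1+\lambda\xi}.$$
Let $\Pi'$ approach $\operatorname{Re}g$ in $L^2(\rho)$. Then (13) and (14) yield
$$-\frac1N\int(p-q)\ln q\to\kappa_4\int\xi\operatorname{Re}u\operatorname{Re}r\,d\rho=\frac{\kappa_4}4(\tau-\eta).$$
Together with (10) and (12), this proves part 1. ∎

## VI. The Fisher information of a rotation

Assume now that $\kappa_3=0$. Let $t$ range over a compact subset of $(0,\infty)$, on which the constants in subsections A–C may depend. Set
$$s=\frac{XX^\top-M\,\mathrm{Id}}{\sqrt M},\qquad a=s_{12},\qquad b=\frac{s_{11}-s_{22}}2,\qquad \mathcal L=\mathcal L_{12}.$$
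The entries of $s$ have bounded moments of every order. We have $\mathcal La=2b$, $\mathcal Lb=-2a$, $\mathbb Ea^2=1$ and
$$v:=\mathbb Eb^2=1+\tfrac12e^{-4t}\kappa_4>0.$$
Write $\hat a=\langle a\rangle$, $\hat b=\langle b\rangle$ and $c_*=2(v-1)/v$.

### A. The score

**Proposition 3.** *For every test function $\phi$,*

$$\big|\mathbb E\mathcal L\phi-c_*\mathbb E[ab\,\phi]\big|\le CN^{-1/4}\|\phi\|_2. \tag{15}$$

*Consequently $J=c_*^2\,\mathbb E\langle ab\rangle^2+o(1)$, uniformly in $(t,\lambda)$.*

*Proof.* Define
$$A_\mu=X_{1\mu}X_{2\mu},\qquad B_\mu=\tfrac12(X_{1\mu}^2-X_{2\mu}^2),\qquad C_\mu=\tfrac12(X_{1\mu}^2+X_{2\mu}^2)-1.$$
These variables are centred and uncorrelated. The operator $\mathcal L^{(\mu)}$ maps them to $2B_\mu$, $-2A_\mu$ and $0$ respectively.

We check Proposition 1(b) for $\mathcal D=\mathcal L^{(1)}-c_*A_1B_2$. The prior matches three Gaussian moments, and $A_\mu,B_\mu$ are orthogonal to affine functions. Hence $\mathbb E\mathcal Df=0$ when $\deg f\le3$.

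An $O(2)$-invariant polynomial is a polynomial in the Gram matrix of the block. Modulo lower degrees, those of degree four are spanned by products of two of $A_1+A_2$, $B_1+B_2$ and $C_1+C_2$. Both $\mathbb E\mathcal L^{(1)}f$ and $\mathbb E[A_1B_2f]$ vanish on all these products except $f=(A_1+A_2)(B_1+B_2)$. There they equal $2(v-1)$ and $v$. So $\mathbb E\mathcal Df=0$ in every case.

Let $T=\frac1{M-1}\sum_{\mu\ne\nu}A_\mu B_\nu$. By exchangeability,
$$\mathbb E\mathcal L\phi-c_*\mathbb E[T\phi]=M\,\mathbb E\mathcal D\bar\phi.$$
Since $\|T-ab\|_2=O(N^{-1/2})$, this proves (15).

Finally, $\mathbb E\mathcal L\phi=-\mathbb E[\phi\,\mathcal L\ln p_t]$. Taking $\phi=\mathcal L\ln p_t+c_*\langle ab\rangle$ in (15) gives $\|\phi\|_2\le CN^{-1/4}$. ∎

### B. Separating diagonal and off-diagonal entries

Let $\mathcal S=(\lfloor Ns_{ii}\rfloor)_{i\le N}$. Its entropy is $O(N\ln N)$. Apply the I-MMSE relation [18] with and without conditioning on $\mathcal S$. This gives
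$$CN\ln N\ge I(\mathcal S;Y)\ge\frac M{2N}\binom N2\int_0^\lambda\big\|\mathbb E[a\mid Y,\mathcal S]-\hat a\big\|_2^2\,d\lambda'.$$
Call $(t,\lambda)$ *regular* along a sequence of sizes if, along that sequence,

$$\|\nabla f\|_2=o(N),\qquad \big\|\mathbb E[a\mid Y,\mathcal S]-\hat a\big\|_2\to0, \tag{16}$$

where $f=\ln(p_t/q)$ as before. By the preceding bound and (10), every sequence has a subsequence along which almost every point is regular. Appendix C proves the following.

**Lemma 2.** *At a regular point, for every polynomial $Q$ in $s_{11},s_{22},\langle s_{11}\rangle,\langle s_{22}\rangle$,*
$$\|\langle(a-\hat a)Q\rangle\|_2\to0,\qquad \mathbb E[(a^2-1)Q]\to0,\qquad \mathbb E[(\hat a^2-\tau)Q]\to0.$$

Put $\omega=\mathbb E\hat b^2=\mathbb E[b\hat b]$. At a regular point, Proposition 3 and Lemma 2 give

$$J=c_*^2\,\mathbb E[\hat a^2\hat b^2]+o(1)=c_*^2\tau\omega+o(1). \tag{17}$$

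### C. A closed equation for the diagonal overlap

It remains to find $\omega$. The variables $y_a=Y_{12}$ and $y_b=(Y_{11}-Y_{22})/2$ are orthonormal coordinates of $Y$. Given $X$, their means are $\vartheta a$ and $\vartheta b$, where $\vartheta=\theta\sqrt M$. We apply (15) to

$$\phi=\vartheta^{-1}\big[(y_a-\partial_{y_a})\hat b+(y_b-\partial_{y_b})\hat a\big]-\hat a\hat b.$$

Both derivatives equal $\vartheta\operatorname{Cov}(a,b\mid Y)$, so $\|\phi\|_2\le C$. Gaussian integration by parts gives
$$\bar\phi=\mathbb E_Z[a\hat b+b\hat a-\hat a\hat b].$$
Differentiating along the rotation,
$$\mathbb E\mathcal L\phi=2\mathbb E[b\hat b-a\hat a]+\mathbb E\big[(a-\hat a)\mathcal L\hat b+(b-\hat b)\mathcal L\hat a\big].$$
The last expectation vanishes because $\mathcal L\hat a$ and $\mathcal L\hat b$ are functions of $Y$. At a regular point, therefore, $\mathbb E\mathcal L\phi=2(\omega-\tau)+o(1)$.

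For the other term in (15), Lemma 2 gives
$$\mathbb E[ab\,\phi]=\mathbb E[a^2b\hat b]+\mathbb E[a\hat ab^2]-\mathbb E[a\hat ab\hat b]=\omega+\tau v-\tau\omega+o(1).$$
Hence $2(\omega-\tau)=c_*(\omega+\tau v-\tau\omega)+o(1)$. Solving this linear equation and using (17),

$$\omega\to\frac{\tau v^2}{1+w_t},\qquad J\to\frac{4w_t^2}{1+w_t},\qquad w_t:=\tau(v-1)=e^{-4t}w. \tag{18}$$

### D. Integration along the flow

**Proof of part 2.** The limit of $J/2$ in (18) equals $-\frac d{dt}\Phi(w_t)$. Fix $\epsilon\in(0,1)$ and a compact admissible interval $\Lambda$. Integrate (11) over $[\epsilon,1/\epsilon]\times\Lambda$. By (10), the error term contributes $O(\sqrt N)$.

The function $J$ is bounded there by Proposition 3, and it converges almost everywhere along the subsequences described above. Dominated convergence therefore gives, along the full sequence,

$$\frac1N\int_\Lambda\big[D(\epsilon,\lambda)-D(1/\epsilon,\lambda)\big]d\lambda\to\int_\Lambda\big[\Phi(e^{-4\epsilon}w)-\Phi(e^{-4/\epsilon}w)\big]d\lambda. \tag{19}$$

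By (10), $0\le D(1/\epsilon,\lambda)\le CNe^{-2/\epsilon}+o(1)$.

Fix an admissible $\lambda_0$ and a small $\delta>0$. For $\lambda\in[\lambda_0+\delta,\lambda_0+2\delta]$, inequality (9) gives
$$D(0,\lambda_0)\le D(\epsilon,\lambda)+CN\epsilon^2/\delta+o(1).$$
For $\lambda\in[\lambda_0-2\delta,\lambda_0-\delta]$, it gives
$$D(0,\lambda_0)\ge D(\epsilon,\lambda)-CN\epsilon^2/\delta-o(1).$$
These constants do not depend on $\epsilon$. Average over the two intervals and use (19). Then let $\epsilon\to0$, and finally $\delta\to0$. Since $\tau$ is continuous, $D(0,\lambda_0)/N\to\Phi(w)$. Part 1 now gives (5). ∎

**Proof of the corollary.** At $t=0$ we have $\nabla f=\sqrt{\lambda N}(\langle S\rangle-S_{\rm G})$. By (10) and Lemma 1, every sequence has a subsequence along which $\mathrm{MMSE}\to1-\tau$ for almost every $\lambda$. The MMSE is monotone in $\lambda$ and $\tau$ is continuous, so convergence holds at every admissible $\lambda$. By (3), $\xi(\mathsf Y)$ has the same limiting error.

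Let $\bar p_t$ be the density of $OYO^\top$, with $O$ an independent Haar orthogonal matrix. The function $\ln(\bar p_t/q)$ is invariant, so every $\mathcal L_{ij}$ annihilates it. Repeat the proof of (9) for $D(\bar p_t\|q)$, using (7) in place of (6). The factor $N$ disappears, and $D(\bar p_0\|q)=O(1)$. If $\kappa_3=0$, it follows that
$$D(p\|\bar p_0)=D(p\|q)-D(\bar p_0\|q)=N\Phi(w)+o(N).$$

An equivariant estimator has the same risk for the original and the rotated signal. The posterior mean for the rotated signal is equivariant, so it attains $\mathrm{MMSE}_{\rm RIE}$. Formula (8) for these two signal laws gives
$$D(p\|\bar p_0)=\frac{MN}4\int_0^\lambda(\mathrm{MMSE}_{\rm RIE}-\mathrm{MMSE})\,d\lambda'.\qquad∎$$

## VII. Conclusion and perspectives

In regions (A) and (B), the prior changes the mutual information by $O(N)$. When $\kappa_3=0$, the coefficient is (5), and it depends on the prior only through $\kappa_4$.

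Two questions remain open. For skewed priors, part 1 and identity (11) hold, but we have not evaluated $J$. For discrete priors, region (A) is only part of the denoising phase predicted in [1]. Extending Proposition 1 to the rest of that phase would extend (5) with no other change to the proof.

## References

1. J. Barbier, F. Camilli, J. Ko, K. Okajima, *On the phase diagram of extensive-rank symmetric matrix denoising beyond rotational invariance*, arXiv:2411.01974.
2. J. Bun, R. Allez, J.-P. Bouchaud, M. Potters, *Rotational invariant estimator for general noisy matrices*, IEEE Trans. Inf. Theory 62 (2016).
3. A. Maillard, F. Krzakala, M. Mézard, L. Zdeborová, *Perturbative construction of mean-field equations in extensive-rank matrix factorization and denoising*, J. Stat. Mech. (2022).
4. F. Pourkamali, J. Barbier, N. Macris, *Matrix inference in growing rank regimes*, arXiv:2306.01412.
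5. G. Semerjian, *Matrix denoising: Bayes-optimal estimators via low-degree polynomials*, arXiv:2402.16719.
6. G. Anderson, A. Guionnet, O. Zeitouni, *An Introduction to Random Matrices*, Cambridge (2010).
7. P. Biane, *On the free convolution with a semi-circular distribution*, Indiana Univ. Math. J. 46 (1997).
8. J. Barbier, J. Ko, A. Rahman, *A multiscale cavity method for sublinear-rank symmetric matrix factorization*, arXiv:2403.07189.
9. Z. He, Q. Chen, J. Ma, H. Zhang, X. Yuan, *Extensive-rank matrix denoising under i.i.d. non-Gaussian noise*, arXiv:2611.29179.
10. Y. Yun, R. Dudeja, *Denoising rotationally invariant matrices beyond Gaussian noise*, arXiv:2612.43216.
11. S. Bubeck, S. Ganguly, *Entropic CLT and phase transition in high-dimensional Wishart matrices*, arXiv:1509.03258.
12. A. Perry, A. Wein, A. Bandeira, A. Moitra, *Optimality and sub-optimality of PCA I*, Ann. Statist. 46 (2018).
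13. M. Talagrand, *Mean Field Models for Spin Glasses*, Springer (2011).
14. S. Verdú, *Mismatched estimation and relative entropy*, IEEE Trans. Inf. Theory 56 (2010).
15. P. Li, S.-T. Yau, *On the parabolic kernel of the Schrödinger operator*, Acta Math. 156 (1986).
16. A. Montanari, *Estimating random variables from random sparse observations*, Eur. Trans. Telecommun. 19 (2008).
17. A. Khorunzhy, B. Khoruzhenko, L. Pastur, *Asymptotic properties of large random matrices with independent entries*, J. Math. Phys. 37 (1996).
18. D. Guo, S. Shamai, S. Verdú, *Mutual information and minimum mean-square error in Gaussian channels*, IEEE Trans. Inf. Theory 51 (2005).
19. M. Eaton, *Group Invariance Applications in Statistics*, IMS (1989).
20. E. Nelson, *The free Markoff field*, J. Funct. Anal. 12 (1973).
21. M. Talagrand, *Transportation cost for Gaussian and other product measures*, Geom. Funct. Anal. 6 (1996).

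## Appendix A: Proof of Proposition 1

### 1. Isolating a Gaussian channel

Write $X=\sqrt{1-\sigma^2}X'+\sigma G'$, where $X'=e^{-t}X^0+\sqrt{1-e^{-2t}}G''$ and $G',G''$ are independent standard Gaussian matrices. The entries of $X'$ have unit variance and sub-Gaussian constant $K$.

Let $\mathcal U$ denote averaging over $G'$. Integration by parts gives $\mathcal U\mathcal D=\mathcal D'\mathcal U$, where $\mathcal D'$ is the local operator in $X'$ obtained from
$$\partial_x\mapsto\frac{\partial_{x'}}{\sqrt{1-\sigma^2}},\qquad x\mapsto\sqrt{1-\sigma^2}\,x'+\frac{\sigma^2\partial_{x'}}{\sqrt{1-\sigma^2}}.$$
The map $\mathcal U$ and its inverse on polynomials preserve degrees, omitted rows and $O(2)$-invariance. So $\mathcal D'$ satisfies the same hypotheses as $\mathcal D$.

Let $V\in\mathbb R^{N\times2}$ consist of the first two columns of $X'$. We must bound
$$\mathcal T[F]:=\sum_I\mathbb E\mathcal D_I'F(V),\qquad F(V)=\mathbb E[\phi(Y)\mid V].$$
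In part (b), the sum has the single term $I=(1,2)$.

For every value of $V$, the law of $Y$ is that of $\Psi(W)+R$, with $W=\Theta_V+\Gamma$. Here $\Gamma$ has the standard Gaussian law $\gamma$, and $R$ is independent of $(V,W)$.

- In case (A), take $\Theta_V=\theta VV^\top$, $\Gamma=Z$ and $\Psi(W)=W$.
- In case (B), let $n=M-N$ and $\nu=\sigma^{-2}-1$. Let $U\in\mathbb R^{n\times2}$ be uniform with orthonormal columns. Take $\Theta_V=\sqrt\nu\,VU^\top$ and $\Psi(W)=\theta\sigma^2WW^\top$.

To justify the second representation, note that the law of $XX^\top$ given $X'$ depends only on $X'X'^\top$, by right invariance of $G'$. We may therefore replace $X'$ by the $N\times M$ matrix $[\,VU^\top,\ (X'X'^\top-VV^\top)^{1/2}\,]$.

Set
$$\psi(W)=\mathbb E_R\phi(\Psi(W)+R),\qquad L_V(W)=\mathbb E_Ue^{\Theta_V\cdot W-|\Theta_V|^2/2}.$$
Then $F(V)=\int L_V\psi\,d\gamma$.

Define $L_V^+$ by replacing $\Theta_V$ with $(1+\epsilon)\Theta_V$. Then $L_V=\mathcal OL_V^+$, where $\mathcal O$ is the Ornstein–Uhlenbeck operator with correlation $(1+\epsilon)^{-1}$. Moreover,
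$$\int L_V^+L_{\tilde V}^+\,d\gamma=\mathbb E_\Xi\exp\operatorname{Tr}(V\Xi\tilde V^\top)$$
for a random $2\times2$ matrix $\Xi$ whose law is invariant under left multiplication by $O(2)$.

In case (A), $\Xi$ has i.i.d. $\mathcal N(0,(1+\epsilon)^2\lambda/N)$ entries. In case (B), $\Xi=(1+\epsilon)^2\nu B$, where $B$ is the $2\times2$ corner of a Haar matrix in $O(n)$. The density of $B$ is [19]
$$c_n\det(\mathrm{Id}-B^\top B)^{(n-5)/2}\mathbf 1_{\|B\|\le1}\le Cn^2e^{-(n-5)|B|^2/2}.$$
By admissibility, we can choose $\epsilon>0$ and $\beta$ such that

$$\operatorname{Law}(\Xi)\le C\,\mathcal N(0,\beta/N)^{\otimes4},\qquad (1+\epsilon)^2K\beta<1. \tag{20}$$

### 2. Truncation

Let $\chi(V)\in[0,1]$ be a fixed smooth function of $V^\top V/N$. Take it equal to one near the identity and supported in $\{\|V\|^2\le(1+\epsilon)N\}$. The matrix $V^\top V/N$ leaves a fixed neighbourhood of the identity with probability at most $Ce^{-cN}$.

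Differentiating the Gaussian density bounds each derivative of $F$ of bounded order by $(N+|V|)^C\,\mathbb E[\phi^2\mid V]^{1/2}$. Therefore

$$\mathcal T[F]=\int h\psi\,d\gamma+O(e^{-cN}\|\phi\|_2),\qquad h=\mathcal Oh^+,\quad h^+=\mathcal T[\chi L_V^+]. \tag{21}$$

Define $\mathcal G(\zeta)=(\mathcal T\otimes\mathcal T)[\exp\operatorname{Tr}(V\zeta\tilde V^\top)]$ for small $\zeta$. Define $\mathcal G_\chi$ for all $\zeta$ by inserting $\chi(V)\chi(\tilde V)$. Then $\int(h^+)^2d\gamma=\mathbb E\mathcal G_\chi(\Xi)$.

Hölder's inequality with exponent $1+\epsilon$, followed by the sub-Gaussian bound in $\tilde V$, gives
$$|\mathcal G_\chi(\zeta)|\le(N+|\zeta|)^Ce^{(1+\epsilon)^2KN|\zeta|^2/2}.$$
Let $\mathcal B=\{|\zeta|\le N^{-1/2}\ln N\}$. By (20), its complement contributes at most $N^Ce^{-c\ln^2N}$. On $\mathcal B$, Hölder's inequality gives $|\mathcal G-\mathcal G_\chi|\le e^{-cN+C\ln^2N}$. Hence

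$$\int(h^+)^2d\gamma=\mathbb E[\mathcal G(\Xi);\,\Xi\in\mathcal B]+O(N^{-10}). \tag{22}$$

### 3. Counting powers of $N$

Write $H\lesssim N^{-d}$ if, on $\mathcal B$,
$$|H(\zeta)|\le CN^{-d}(1+\sqrt N|\zeta|)^Ce^{N|\zeta|^2/2}.$$
Since $\beta<1$, such a term contributes $O(N^{-d})$ to (22).

Let $V_i\in\mathbb R^2$ be row $i$ of $V$, and put $k(\zeta)=\mathbb Ee^{V_1^\top\zeta\tilde V_1}$. This function is analytic near zero, uniformly in $t$, and $\ln k=|\zeta|^2/2+O(|\zeta|^3)$. By independence of the rows,
$$\mathcal G=\sum_{I,\tilde I}k^{N-m-l}H^{I,\tilde I},\qquad H^{I,\tilde I}=\mathbb E\,\mathcal D'_I\tilde{\mathcal D}'_{\tilde I}\exp\sum_{i\in I\cup\tilde I}V_i^\top\zeta\tilde V_i,$$
where $l=|\tilde I\setminus I|$. There are $O(N^{m+l})$ pairs with a given $l$. The functions $H^{I,\tilde I}$ are also uniformly analytic near zero.

*Part (a).* For $e\in\{0,1\}^2$, let the subscript $e$ denote the component of a function with parity $e_\mu$ in row $\mu$ of $\zeta$. Only $\mathcal G_{00}$ contributes to (22).

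The prior is centred, so no monomial of $k$ has degree one in a row of $\zeta$. The same holds for $\ln k$. Thus $(\ln k)_e=O(|\zeta|^{3(e_1+e_2)})$ for $e\ne00$. Exponentiating,

$$(k^{N-m-l})_e\lesssim N^{-(e_1+e_2)/2}. \tag{23}$$

Expand $H^{I,\tilde I}$ according to the powers $n_{i\mu}$ of $V_{i\mu}$. A term can be non-zero only if all of the following hold:

- $\sum_{i\in I}n_{i\mu}\ge j_\mu$ for both $\mu$, by the type of $\mathcal D'_I$;
- $n_{i\mu}\ne1$ for $i\in\tilde I\setminus I$, by centring;
- $n_{i1}+n_{i2}>0$ for $i\in\tilde I\setminus I$, since otherwise the term omits row $i$ of $\tilde V$.

Each of these $l$ extra rows has degree at least two, plus one for each odd $n_{i\mu}$. Every monomial of $H_e^{I,\tilde I}$ therefore has degree at least
$$j_1+j_2+2l+\#\{\mu:e_\mu\not\equiv j_\mu \bmod 2\}.$$
If $j_\mu$ is odd, then either $e_\mu=1$ or $e_\mu\not\equiv j_\mu$. Combining this with (23),
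$$H_e^{I,\tilde I}\,(k^{N-m-l})_e\lesssim N^{-l-\lceil j_1/2\rceil-\lceil j_2/2\rceil}.$$
Summing over $e$, $I$ and $\tilde I$ gives

$$\int(h^+)^2d\gamma\le CN^{m-\lceil j_1/2\rceil-\lceil j_2/2\rceil}. \tag{24}$$

*Part (b).* Here $\mathcal G=k^{N-2}(H_4+O(|\zeta|^5))$, with $H_4$ homogeneous of degree four. Thus $\mathcal G-H_4e^{N|\zeta|^2/2}\lesssim N^{-5/2}$.

Averaging $H_4(O\zeta)$ over $O\in O(2)$ amounts to applying $\mathbb E\mathcal D'$ to invariant polynomials of degree four. This average is zero, so $H_4e^{N|\zeta|^2/2}$ does not contribute to (22). Hence

$$\int(h^+)^2d\gamma\le CN^{-5/2}. \tag{25}$$

### 4. Returning to the law of the data

The density of $W$ with respect to $\gamma$ is $L=\mathbb EL_V$. We first show that every $\gamma$-moment of $1/L$ is bounded, following the convexity argument of [13].

Let $L_\chi=\mathbb E[\chi L_V]\le L$. Then $\int L_\chi d\gamma\ge\frac12$. Equation (22) also holds for $\mathcal T=\mathbb E$, in which case $\mathcal G=k^N\lesssim1$. So $L_\chi$ is the image under $\mathcal O$ of a function bounded in $L^2(\gamma)$. Both $L_\chi$ and $\nabla L_\chi$ are therefore bounded in $L^2(\gamma)$.

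By the Paley–Zygmund and Markov inequalities, the set
$$\mathcal K=\{L_\chi\ge\tfrac14,\ |\nabla L_\chi|\le C\}$$
has $\gamma$-measure at least $c$. Since $\ln L_\chi$ is convex,
$$\ln L_\chi(W)\ge-\ln4-4C\operatorname{dist}(W,\mathcal K).$$
Gaussian concentration now bounds all negative moments of $L$.

Hypercontractivity [20] states that $\mathcal O$ is a contraction from $L^2(\gamma)$ to $L^d(\gamma)$, with $d=1+(1+\epsilon)^2>2$. By Hölder's inequality,
$$\Big|\int h\psi\,d\gamma\Big|\le\|hL^{-1/2}\|_{L^2(\gamma)}\|\phi\|_2\le C\|h^+\|_{L^2(\gamma)}\|\phi\|_2.$$
With (21) and (25), this proves (b).

For (a), put $h_0=\int h\,d\gamma$. Since $\mathcal T[1]=0$, we have $h_0=-\mathcal T[1-\chi]=O(e^{-cN})$. Also $|\int\psi\,d\gamma|\le C\|\phi\|_2$, by the bound on $1/L$.

Let $\mathsf N=-\Delta+W\cdot\nabla$ and $\mathsf B=\nabla\mathsf N^{-1}(h-h_0)$. Then
$$\int(h-h_0)\psi\,d\gamma=\int\mathsf B\cdot\nabla\psi\,d\gamma,\qquad \mathsf B=(1+\epsilon)^{-1}\mathcal O\nabla\mathsf N^{-1}(h^+-h_0).$$
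The Hermite expansion and hypercontractivity give $\|\mathsf B\|_{L^d(\gamma)}\le\|h^+\|_{L^2(\gamma)}$.

Finally, $|\nabla\psi|\le\ell(W)\,\mathbb E_R|\nabla\phi|$, where $\ell=1$ in case (A) and $\ell=2\theta\|W\|$ in case (B). In both cases $\ell$ has bounded $\gamma$-moments. Hölder's inequality gives
$$\Big|\int\mathsf B\cdot\nabla\psi\,d\gamma\Big|\le\|\ell\,\mathsf BL^{-1/2}\|_{L^2(\gamma)}\|\nabla\phi\|_2\le C\|h^+\|_{L^2(\gamma)}\|\nabla\phi\|_2.$$
With (21) and (24), this proves (a). ∎

## Appendix B: Proof of Lemma 1

The matrix $S_{\rm G}$ is positive semidefinite. It is a positive multiple of the gradient of the convex invariant function $\ln q+|Y|^2/2$. It therefore commutes with $Y$, and its eigenvalues $\xi_i$ are ordered like the eigenvalues $y_1\le\dots\le y_N$ of $\mathsf Y$.

Integration by parts in the Gaussian posterior gives
$$S_{\rm G}-\sqrt\lambda\,\mathsf YS_{\rm G}+\lambda\langle S^2\rangle_{\rm G}=(M/N)\,\mathrm{Id}.$$
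Since $\langle S^2\rangle_{\rm G}\succeq S_{\rm G}^2$, the norm bound follows.

Draw $Y$ from $p_t$, and then draw $x$ from the Gaussian posterior given $Y$. The pair $(x,Y-\theta xx^\top)$ has relative entropy $D(t,\lambda)=O(N)$ with respect to the standard Gaussian law. Talagrand's inequality $W_2^2\le2D$ [21] couples it to a standard Gaussian pair at mean squared distance $O(N)$.

Under this coupling, $xx^\top/N$ and $\mathsf Y$ differ from their Gaussian counterparts by $o(1)$ in expected normalised trace norm. For symmetric matrices, Duhamel's formula gives $\operatorname{tr}|e^{iuA}-e^{iuB}|\le|u|\operatorname{tr}|A-B|$. Thus (3), applied to the Gaussian pair, yields
$$\operatorname{tr}\big[(xx^\top/N)e^{iu\mathsf Y}\big]\to\int e^{iuy}\xi\,d\rho\quad\text{in }L^1.$$
Conditioning on $Y$ shows that $N^{-1}\sum_i\xi_i\delta_{y_i}\to\xi\rho$ weakly in probability. We also have $N^{-1}\sum_i\delta_{y_i}\to\rho$.

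Let $y(u)$ be the quantile function of $\rho$. Since $\rho$ has no atoms, the primitives of $u\mapsto\xi_{\lceil Nu\rceil}$ converge to the primitive of $\xi(y(u))$. These primitives are convex, so their derivatives converge for almost every $u$. The values $\xi(y_{\lceil Nu\rceil})$ have the same limit. The norm bound supplies uniform integrability, and
$$\mathbb E\,\frac1N\sum_i(\xi_i-\xi(y_i))^2\to0.\qquad∎$$

## Appendix C: Proof of Lemma 2

*First limit.* Replacing $s_{ii}$ by $\lfloor Ns_{ii}\rfloor/N$ changes $Q$ by $o(1)$ in every $L^k$. After this change $Q$ is a function of $(Y,\mathcal S)$, so
$$\langle(a-\hat a)Q\rangle=\big\langle(\mathbb E[a\mid Y,\mathcal S]-\hat a)Q\big\rangle.$$
This tends to zero in $L^2$ by (16), Hölder's inequality and the bounded moments.

For the other two limits, we may assume by linearity that $Q=u_1u_2'$, where $u_i$ and $u_i'$ are monomials in $s_{ii}$ and $\langle s_{ii}\rangle$. Let $\Delta$ be a matrix with zero diagonal, jointly exchangeable with these variables. Then

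$$\mathbb E[\Delta_{12}Q]=\frac{\mathbb E[u^\top\Delta u']}{N(N-1)}. \tag{26}$$

*Second limit.* Take $\Delta_{ij}=s_{ij}^2-1$ for $i\ne j$. The entries $s_{12},s_{23},s_{34},s_{41}$ converge in all moments to independent standard normal variables. Hence
$$\mathbb E\|\Delta\|^4\le\mathbb E\operatorname{Tr}\Delta^4=o(N^4),$$
and (26) tends to zero.

*Third limit.* Put $\tilde s=\sqrt{N/\alpha}\,(\xi(\mathsf Y)-\alpha)$. By (16) and Lemma 1,

$$N^{-2}\sum_{i,j}\mathbb E(\langle s_{ij}\rangle-\tilde s_{ij})^2\to0. \tag{27}$$

The diagonal of $\langle s\rangle$ has bounded moments. So the average of $\langle s_{ij}\rangle^2$ over $i\ne j$ tends to $\tau$ in probability.

Fix a truncation level $n$. Let $\Delta^{(n)}$ have off-diagonal entries $\min(\tilde s_{ij}^2,n)$ minus their empirical average. Under $q$, given the spectrum, the eigenvector matrix can be taken Haar distributed on $SO(N)$. For sign vectors $e,e'$, the form $e^\top\Delta^{(n)}e'$ is a centred, $C_nN^{3/2}$-Lipschitz function of this matrix.

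An $L$-Lipschitz function on $SO(N)$ deviates from its mean by more than $x$ with probability at most $2e^{-cNx^2/L^2}$ [6, Section 4.4]. A union bound over the $4^N$ pairs of sign vectors shows that, for each $\delta>0$, the event
$$E=\Big\{\max_{e,e'}|e^\top\Delta^{(n)}e'|>\delta N^2\Big\}$$
has $q(E)\le e^{-c_{n,\delta}N^2}$. By (10),
$$p_t(E)\le\frac{D(t,\lambda)+\ln2}{\ln(1/q(E))}\to0.$$

Use (27) to replace $\tilde s$ by $\langle s\rangle$. Then let $n\to\infty$, using the bounded moments of $\hat a$. For $\Delta_{ij}=(\langle s_{ij}\rangle^2-\tau)\mathbf 1_{i\ne j}$, we obtain
$$N^{-2}\,\mathbb E\max_{e,e'\in[-1,1]^N}|e^\top\Delta e'|\to0.$$
Truncating $u_i$ and $u_i'$ in (26) completes the proof. ∎
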